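# Error Bounds and Conditions for Asymptotic Normality of Impartial Trimmed Means for Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The impartial trimmed mean of a sample of curves is known to be consistent and qualitatively robust when the population parameter is unique. We obtain quantitative results for independent observations in a separable Hilbert space. Suppose that the parameter is unique and that the distribution has a nonzero surface measure on the boundary of the optimal ball. Then three properties are equivalent: asymptotic normality at rate $\sqrt n$, Lipschitz continuity in the Prohorov metric, and injectivity of an explicit operator. When they hold, the bootstrap is consistent, and an estimate computed from $O(n\log^2 n)$ distances has the same limit law. We verify all the conditions, at every trimming level, for processes whose coordinates are independent with continuous, symmetric and strictly unimodal densities, and for every nonconstant Gaussian process. We also prove a finite sample inequality which is valid for every distribution.

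## 1. Introduction

When the observations are curves, a few atypical ones can spoil the sample mean, and a resistant estimate of the center is preferable. To use such an estimate for inference one needs the size and the approximate distribution of its error.

Impartial trimming, due to Gordaliza [**12**], discards the proportion $\alpha$ of the distribution whose removal leaves the smallest dispersion. Cuesta-Albertos and Fraiman [**7**] carried it over to $L^2[0,1]$. Their main results (Theorems 3.7, 3.10 and 3.11 there) say that a unique trimmed mean is weakly continuous, and hence that its empirical version is strongly consistent and qualitatively robust. They also proved uniqueness for processes with independent, symmetric and unimodal coordinates. Related work in Hilbert spaces includes [**8, 23**]. We know of no rate of convergence or limit law for this estimate in infinite dimension.

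More is known in $\mathbb R^d$. García-Escudero, Gordaliza and Matrán [**10**] proved a central limit theorem for trimmed $k$-means, and Cator and Lopuhaä [**6**] proved one for the minimum covariance determinant. In that setting one can use the Vapnik–Chervonenkis property of balls and ellipsoids, which fails in infinite dimension. Brécheteau, Fischer and Levrard [**5**] bounded the excess risk of trimmed Bregman clustering in $\mathbb R^d$ by $C_Pn^{-1/2}$, for large $n$ and under a second moment condition. If the risk grows quadratically, this gives the rate $n^{-1/4}$ for the center.

We consider one center and the quadratic penalty, as in [**7**], and go beyond these results in three respects.

(a) Call a distribution *regular* if its trimmed mean is unique and it has a nonzero surface measure on the optimal sphere. At a regular distribution a single operator $A$ decides the behavior of the estimate. If $A$ is injective, the parameter is Lipschitz continuous and the estimate is asymptotically normal in the norm topology. Otherwise Lipschitz continuity and $\sqrt n$-consistency both fail (Theorems 3.4 and 3.5). No moments and no rate of decay of eigenvalues are assumed.

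(b) Every distribution covered by Theorem 4.4 of [**7**] is regular with $A$ injective (Theorem 4.3). For that class, consistency becomes a central limit theorem with no additional hypothesis.

(c) For every distribution, the excess risk is bounded by a multiple of $n^{-1/2}$ *times the estimation error* (Theorem 3.8). For Gaussian processes this gives an error bound in which the covariance appears only through its trace.

Several ideas are borrowed. The variational formula (3.2) is that of Rockafellar and Uryasev [**21**]. Passing from an expansion of a convex function to one of its subgradients is classical in finite dimension; see [**19, 20**]. Dimension-free Rademacher bounds for quantization appear in [**2**], and Gaussian comparison for Lipschitz functions of several arguments in [**1**]. Kalogridis [**16**] applies the contraction principle to the remainder of a linearization in kernel regression. Here the criterion is not convex. We show, however, that the mass and the first moment of a trimmed ball form a subgradient of a convex function of its center and one extra variable. This lets us avoid empirical processes indexed by balls with varying centers.

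Section 2 fixes the notion of robustness, and Section 3 contains the main results. Their hypotheses are verified in Section 4. Section 5 deals with computation. Most proofs are collected in the Appendix.

## 2. Quantitative robustness

Throughout, $E$ is a real separable Hilbert space, for instance $L^2[0,1]$, and measures are Borel. We write $Qf=\int f\,dQ$, and $B(m,\rho)$, $\overline B(m,\rho)$ for open and closed balls. The random elements $X,X_1,X_2,\dots$ are independent with distribution $P$, and $P_n$ is the empirical measure of $X_1,\dots,X_n$.

Qualitative robustness [**13, 3, 7**] asks that small errors in all the curves, together with a small fraction of outliers, have a small effect. To measure this effect we use the total variation and Prohorov distances,
$$d_{\rm TV}(Q,Q')=\sup_F|Q(F)-Q'(F)|,$$
$$d_{\rm Pro}(Q,Q')=\inf\{\epsilon>0: Q(F)\le Q'(F^\epsilon)+\epsilon\text{ for all }F\},$$
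where $F^\epsilon$ is the $\epsilon$-neighborhood of $F$. If at most $\epsilon n$ curves are replaced arbitrarily, the new empirical measure $Q$ satisfies $d_{\rm TV}(Q,P_n)\le\epsilon$. If the other curves are also moved by less than $\epsilon$, we still have $d_{\rm Pro}(Q,P_n)\le\epsilon$.

**Definition 2.1.** A possibly multivalued location functional, with a single value $m_P$ at $P$, is *linearly resistant* at $P$ if there are $c,C>0$ with the following property. For every $n$ and $t\ge1$, with probability at least $1-e^{-t}$,
$$\|m-m_P\|\le C\big(d_{\rm Pro}(Q,P_n)+\sqrt{t/n}\big)$$
for every probability $Q$ with $d_{\rm Pro}(Q,P_n)+\sqrt{t/n}\le c$ and every value $m$ of the functional at $Q$.

In particular, the contamination may be chosen after seeing the sample.

## 3. Definition and properties

We first recall the population parameter and compute the curvature of the criterion. We then study continuity, and finally the estimates.

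### 3.1. The population parameter and its curvature

Fix $\alpha\in(0,1)$ and put $h=1-\alpha$. For a probability $Q$, $m\in E$ and $p\in(0,1)$, let
$$D_p(m,Q)=\inf\Big\{\int\|y-m\|^2\tau(y)\,dQ(y):\ 0\le\tau\le1,\ Q\tau=p\Big\},\qquad D=D_h. \tag{3.1}$$
A *trimmed mean* of $Q$ is a minimizer of $D(\cdot,Q)$. Every $Q$ has one [**7**, Theorem 3.6].

Let $r(m,Q)$ be the least $\rho\ge0$ with $Q[\overline B(m,\rho)]\ge h$. It is a $1$-Lipschitz function of $m$. A *trim of $Q$ at $m$* is a function $\tau$ with $Q\tau=h$ and
$$I_{B(m,r(m,Q))}\le\tau\le I_{\overline B(m,r(m,Q))}.$$

**Lemma 3.1.** *If $0\le\tau\le1$, $Q\tau=p$ and $\lambda\ge0$, then*
$$Q(\tau\|\cdot-m\|^2)\ge p\lambda-Q(\lambda-\|\cdot-m\|^2)_+ ,$$
*with equality if $I_{B(m,\sqrt\lambda)}\le\tau\le I_{\overline B(m,\sqrt\lambda)}$.*

*Proof.* Integrate $\tau(y)(\lambda-\|y-m\|^2)\le(\lambda-\|y-m\|^2)_+$. □

Thus every trim at $m$ attains $D(m,Q)$, and
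$$D(m,Q)=\max_{\lambda\ge0}\big\{h\lambda-Q(\lambda-\|\cdot-m\|^2)_+\big\}, \tag{3.2}$$
the maximum being attained at $\lambda=r(m,Q)^2$.

Let $\mathcal T(m,Q)$ be the set of the points $h^{-1}\int y\tau(y)\,dQ(y)$, where $\tau$ is a trim of $Q$ at $m$. Expanding the square gives
$$D(m,Q)\ge D(T,Q)+h\|m-T\|^2,\qquad T\in\mathcal T(m,Q). \tag{3.3}$$
Hence $\mathcal T(m,Q)=\{m\}$ whenever $m$ is a trimmed mean of $Q$.

**Definition 3.2.** $P$ is *regular* (at level $\alpha$) if it has a unique trimmed mean $m_P$, the radius $r=r(m_P,P)$ is positive, and the two measures
$$\epsilon^{-1}P\big(\cdot\cap\{r-\epsilon<\|y-m_P\|\le r\}\big),\qquad \epsilon^{-1}P\big(\cdot\cap\{r\le\|y-m_P\|<r+\epsilon\}\big)$$
converge weakly, as $\epsilon\downarrow0$, to the same finite nonzero measure $\nu$. We call $\nu$ the *surface measure*.

For regular $P$, write $B=\overline B(m_P,r)$. The boundary of $B$ is $P$-null and carries $\nu$, and $P(B)=h$. With $(x\otimes x)e=\langle x,e\rangle x$, define
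$$g=\nu(E),\qquad b=\frac1g\int y\,d\nu(y),\qquad K=\frac1r\int(y-b)\otimes(y-b)\,d\nu(y),$$
$$A=h\,\mathrm{Id}-K,\qquad \psi(y)=(y-b)I_B(y)+h(b-m_P).$$
The function $\psi$ is bounded and $P\psi=0$. We denote the covariance operator of $\psi(X)$ by $\Gamma$.

**Proposition 3.3.** *If $P$ is regular, then, as $\|x\|\to0$,*
$$D(m_P+x,P)-D(m_P,P)=\langle Ax,x\rangle+o(\|x\|^2).$$
*Consequently $A\ge0$. If $A$ is injective, it has a bounded inverse and $\|K\|<h$. If $Ae=0$ with $e\neq0$, then $\langle\Gamma e,e\rangle>0$.*

### 3.2. Lipschitz continuity

The next result is the quantitative counterpart of Theorem 3.7 in [**7**].

**Theorem 3.4.** (Lipschitz continuity) *Let $P$ be regular. Then $A$ is injective if and only if there are $c,C>0$ such that*
$$\|m-m_P\|\le C\,d_{\rm Pro}(Q,P)$$
*for every probability $Q$ with $d_{\rm Pro}(Q,P)\le c$ and every trimmed mean $m$ of $Q$. In that case the constants can be chosen so that $|r(m,Q)-r|$ satisfies the same bound.*

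The exponent is optimal, as translations of $P$ show.

### 3.3. Estimates. Normality, robustness and error bounds

Let $m_n$ be any measurable choice of a trimmed mean of $P_n$, and let $r_n=r(m_n,P_n)$. The distance $d_{\rm Pro}(P_n,P)$ can decrease very slowly, so our main theorem does not follow from Theorem 3.4.

**Theorem 3.5.** (Asymptotic normality) *Let $P$ be regular.*

*(a) If $A$ is injective, then*
$$m_n-m_P=\frac1n\sum_{i=1}^nA^{-1}\psi(X_i)+o_P(n^{-1/2})$$
*in the norm of $E$, and*
$$r_n-r=-\frac{\langle b-m_P,m_n-m_P\rangle}{r}-\frac{P_n(B)-h}{g}+o_P(n^{-1/2}).$$
*In particular, $\sqrt n(m_n-m_P)$ converges in distribution in $E$ to the centered Gaussian law with covariance $A^{-1}\Gamma A^{-1}$.*

*(b) If $A$ is not injective, then $\sqrt n\,\|m_n-m_P\|\to\infty$ in probability.*

Confidence sets can be built without estimating $\nu$. Let $P_n^*$ be the empirical measure of $n$ draws with replacement from the sample, and let $m_n^*$ be a measurable choice of a trimmed mean of $P_n^*$.

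**Theorem 3.6.** (Bootstrap) *Let $P$ be regular with $A$ injective. The conditional law of $\sqrt n(m_n^*-m_n)$ given the sample converges weakly, in probability, to the Gaussian law of Theorem 3.5. If $p\in(0,1)$ and $c_n$ is the conditional $p$-quantile of $\|m_n^*-m_n\|$, then $\Pr[m_P\in\overline B(m_n,c_n)]\to p$.*

**Theorem 3.7.** (Robustness) *If $P$ is regular with $A$ injective, the trimmed mean is linearly resistant at $P$.*

The constants in Theorems 3.4 and 3.7 depend on $P$. The next inequality is explicit and requires neither regularity nor uniqueness.

**Theorem 3.8.** (Error bound) *Let $P$ be any probability on $E$, and let $m_P$ be any of its trimmed means. Put $\beta=\min(\alpha,h)/4$, and let $R$ be the least radius with $P[\overline B(m_P,R)]\ge1-\beta$. Let $t\ge1$ and $\epsilon\ge0$ satisfy*
$$\gamma:=\epsilon+\sqrt{t/n}\le\beta/2.$$
*With probability at least $1-e^{-t}$, every trimmed mean $m$ of every probability $Q$ with $d_{\rm TV}(Q,P_n)\le\epsilon$ satisfies $\|m-m_P\|\le3R$ and*
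$$D(m,P)-D(m_P,P)\le1400\,R\,\gamma\,\|m-m_P\|.$$
*In particular, if $D(x,P)-D(m_P,P)\ge\kappa\|x-m_P\|^2$ on $\overline B(m_P,3R)$ for some $\kappa>0$, then $\|m-m_P\|\le1400R\gamma/\kappa$ on the same event.*

**Remark 3.9.** Take $\epsilon=0$ and $t=2\log n$. The Borel–Cantelli lemma gives $D(m_n,P)\to D(m_P,P)$ almost surely. If $m_P$ is unique, Lemma 6.1 then gives $m_n\to m_P$ almost surely. So Theorem 3.8 contains the strong consistency of $m_n$ proved in [**7**].

## 4. Regularity of the trimmed mean parameter. Unimodality

Smoothness in three directions is enough to produce a surface measure.

**Proposition 4.1.** *Suppose that $P$ has a unique trimmed mean. Then $P$ is regular in each of the following cases.*

*(i) There is a subspace $V$ of finite dimension $d\ge3$ such that $P(dx,dw)=p(x,w)\,dx\,\mu(dw)$ on $V\oplus V^\perp$, where $\mu$ is a probability, every $p(\cdot,w)$ is a positive continuous density, and $\int\sup_xp(x,w)\,\mu(dw)<\infty$.*

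*(ii) $P$ has a positive continuous density on an affine subspace of finite dimension $d\ge1$.*

The representation in (i) holds for the sum of an arbitrary random element and an independent Gaussian noise of rank at least three. It suffices to take $V$ spanned by three eigenvectors of the noise covariance with positive eigenvalues.

Regularity does not imply that $A$ is injective, so both cases of Theorem 3.5 occur.

**Example 4.2.** Let $E=\mathbb R$. Let $P$ have a continuous even density $f$ which is constant on $[-1,1]$ and strictly decreasing on $[1,\infty)$, and take $h=2f(0)$. For $m>0$ we have $s=r(m,P)\ge1$. As in the proof of Theorem 4.3, the derivative of $D(\cdot,P)$ at almost every $m>0$ is
$$2\int_0^su\,[f(m-u)-f(m+u)]\,du>0.$$
So $m_P=0$ is unique and $r=1$. The measure $\nu$ gives mass $f(0)$ to each of $\pm1$. Hence $P$ is regular, $K=h$ and $A=0$.

Strict unimodality rules this out. The hypotheses below are those of Theorem 4.4 in [**7**], except that we allow null coordinates and a shift.

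**Theorem 4.3.** *Let $\{e_j\}$ be an orthonormal basis of $E$ and $X=m_0+\sum_jY_je_j$, where the $Y_j$ are independent and not all null. Assume that each $Y_j$ is either null or has a continuous even density $f_j$ which is strictly decreasing on $[0,\infty)$. Then, for every $\alpha\in(0,1)$:*

*(a) For every $m\in E$,*
$$D(m,P)-D(m_0,P)\ge\sum_j\kappa_j\langle m-m_0,e_j\rangle^2.$$
*Here $\kappa_j=h$ if $Y_j$ is null. Otherwise $\kappa_j>0$ depends only on $\alpha$ and $f_j$, and does not change when $Y_j$ is rescaled.*

*(b) $P$ is regular, $m_P=b=m_0$, and $A$ is injective.*

*(c) $A^{-1}\Gamma A^{-1}$ is diagonal in $\{e_j\}$. Its $j$-th entry is zero if $Y_j$ is null, and otherwise equals $\mathbb E[Y_j^2I_B(X)]/a_j^2$, where*
$$a_j=\mathbb E\int_{-s_j}^{s_j}[f_j(u)-f_j(s_j)]\,du,\qquad s_j=\Big(r^2-\sum_{i\ne j}Y_i^2\Big)_+^{1/2}.$$

**Corollary 4.4.** *Let $P$ be Gaussian with mean $m_0$ and covariance $\Sigma\ne0$, and let $\alpha\in(0,1)$. Then $P$ is regular with $A$ injective. If $Y_j$ is a principal component score with variance $\sigma_j^2>0$, the corresponding eigenvalue of the limit covariance is $\sigma_j^4/\mathbb E[Y_j^2I_B(X)]$. Moreover, under the conditions and on the event of Theorem 3.8,*
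$$\|m-m_0\|\le C_\alpha\sqrt{\operatorname{tr}\Sigma}\,\big(\epsilon+\sqrt{t/n}\big),$$
*where $C_\alpha$ depends only on $\alpha$.*

*Proof.* Apply Theorem 4.3 to the Karhunen–Loève expansion. Integration by parts gives $a_j=\sigma_j^{-2}\mathbb E[Y_j^2I_B(X)]$. The non-null scores are rescalings of one variable, so $\inf_j\kappa_j$ has a positive lower bound depending only on $\alpha$. Finally, $R^2\le\operatorname{tr}\Sigma/\beta$ by Markov's inequality. □

For $\epsilon=0$ and fixed $t$, this is the order of the error of the sample mean. We do not claim that the dependence on $t$ and $\epsilon$ is optimal among all estimates; a different procedure does better in this respect [**17**].

## 5. Computational problems

To avoid the exact minimization, [**7**] minimizes $D(\cdot,P_n)$ over the observed curves. The result, $\hat m_n$, is consistent if $m_P$ is unique and lies in the support of $P$ [**7**, Theorem 5.1].

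This approximation loses the rate. Suppose that infinitely many $Y_j$ in Theorem 4.3 are non-null. Their densities are bounded, so $P[\overline B(m_P,x)]\le C_dx^d$ for every $d$. A union bound over the sample shows that $n^a\|\hat m_n-m_P\|\to\infty$ in probability for every $a>0$.

The rate is recovered by the concentration steps of Rousseeuw and Van Driessen [**22**]. An asymptotic analysis of a similar iteration in finite dimensional regression is given in [**15**]. Our starting point uses a sampling idea from [**14**]. Given integers $N_n\le n$ and $k_n$:

(1) Compute the averages of all nonempty subsets of $X_1,\dots,X_{N_n}$.

(2) Let $m^{(0)}$ be one of these averages with the least value of $D(\cdot,P_n)$.

(3) For $j=0,\dots,k_n-1$, take $m^{(j+1)}\in\mathcal T(m^{(j)},P_n)$. That is, average the $nh$ curves nearest to $m^{(j)}$, with a fractional weight on the last one if necessary.

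**Theorem 5.1.** *Let $P$ be regular with $A$ injective. If $N_n\to\infty$ and $k_n/\log n\to\infty$, then*
$$\|m^{(k_n)}-m_n\|=o_P(n^{-1/2}).$$
*The same holds if $m^{(0)}$ is replaced by any estimate converging in probability to $m_P$.*

With $N_n=\lceil\log_2\log_2n\rceil$ and $k_n=\lceil\log^2n\rceil$, the algorithm evaluates $O(n\log^2n)$ distances and its output has the limit law of Theorem 3.5. The point $m_P$ need not belong to the support of $P$.

## 6. Appendix

Besides symmetrization and the central limit theorem in Hilbert space, we use the following standard facts. See [**9**, Chapter 11] for (T.1) and (T.2), [**4**] for (T.3) and (T.4), and [**18**] for (T.5).

(T.1) Weak convergence of finite measures on a separable metric space is uniform over every uniformly bounded, uniformly Lipschitz family of functions. For probabilities it is metrized by $d_{\rm Pro}$, and $P_n\to P$ weakly almost surely.

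(T.2) (Strassen) If $d_{\rm Pro}(Q,Q')<\epsilon$, there are $Y\sim Q$ and $Y'\sim Q'$ with $\Pr[\|Y-Y'\|>\epsilon]\le\epsilon$.

(T.3) (Sudakov–Fernique) Of two separable centered Gaussian processes on the same index set, if all increments of the first have variance at most that of the corresponding increments of the second, then its expected supremum is at most that of the second.

(T.4) If changing one of $n$ independent variables changes $W$ by at most $a/n$, then $\Pr[W>\mathbb EW+a\sqrt{t/n}]\le e^{-2t}$.

(T.5) The uniform distance between a real distribution function and its empirical version exceeds $\sqrt{t/n}$ with probability at most $2e^{-2t}$.

The first lemma extends the continuity result of [**7**] to approximate minimizers.

**Lemma 6.1.** *If $Q_k\to P$ weakly, then $D(\cdot,Q_k)\to D(\cdot,P)$ uniformly on bounded sets. If, in addition, $m_P$ is unique and $\limsup D(x_k,Q_k)\le D(m_P,P)$, then $\|x_k-m_P\|\to0$.*

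*Proof.* Choose $L$ with $P[B(0,L)]>\max(h,1-h/2)$. The same inequality holds for $Q_k$ when $k$ is large, so $r(m,Q_k)\le\|m\|+L$. For bounded $m$ we may therefore restrict $\lambda$ in (3.2) to a fixed bounded interval. Then (T.1) gives the first claim, and (3.2) also shows that $D(\cdot,P)$ is continuous.

For large $k$, every trim of $Q_k$ keeps mass at least $h/2$ in $B(0,L)$. Hence $D(x_k,Q_k)\ge\frac h2(\|x_k\|-L)_+^2$. So $\{x_k\}$ is bounded and $D(x_k,P)\to D(m_P,P)$.

Take $T_k\in\mathcal T(x_k,P)$. By (3.3), $x_k-T_k\to0$. The corresponding trims vanish outside a fixed ball $B_0$. If $\Pi_N$ projects on the first $N$ vectors of an orthonormal basis, then
$$\sup_k\|T_k-\Pi_NT_k\|\le h^{-1}\int_{B_0}\|y-\Pi_Ny\|\,dP(y)\longrightarrow0 .$$
Thus $\{T_k\}$ and $\{x_k\}$ are relatively compact. Every limit point minimizes $D(\cdot,P)$, and so equals $m_P$. □

The next inequality controls all scales of $\theta$ at once, with no logarithmic factor.

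**Lemma 6.2.** *Let $\mathcal H$ be a separable Hilbert space. Let $a:E\to\mathbb R$ and $z:E\to\mathcal H$ be measurable, with $P\|z\|^2<\infty$. Then*
$$\mathbb E\sup_{\theta\ne0}\frac{\big|(P_n-P)[(a+\langle\theta,z\rangle)_+-a_+]\big|}{\|\theta\|}\le22\sqrt{\frac{P\|z\|^2}{n}} .$$

*Proof.* By continuity, all the suprema may be taken over countable sets. Write $a_i=a(X_i)$ and $z_i=z(X_i)$. For $s>0$ and $\|e\|\le1$, let
$$\phi_i(s,e)=(sa_i+\langle e,z_i\rangle)_+-(sa_i)_+ .$$
The normalized function in the statement corresponds to $s=1/\|\theta\|$ and $e=\theta/\|\theta\|$.

Let $\zeta_i,\zeta_i'$ be independent standard normal variables. Symmetrization and Jensen's inequality bound the left side by
$$\frac{\sqrt{2\pi}}n\,\mathbb E\sup_{s,e}\Big|\sum_i\zeta_i\phi_i(s,e)\Big|\le\frac{2\sqrt{2\pi}}n\,\mathbb E\sup_{s,e}\sum_i\zeta_i\phi_i(s,e).$$
The last step uses symmetry and $\phi_i(s,0)=0$.

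Put $\chi_i(s)=\min(s|a_i|,\|z_i\|)$. Since $|\langle e,z_i\rangle|\le\|z_i\|$, the value of $\phi_i$ does not change if $sa_i$ is replaced by $\operatorname{sgn}(a_i)\chi_i(s)$. The map $(u,w)\mapsto(u+w)_+-u_+$ is $1$-Lipschitz in each variable. Therefore
$$|\phi_i(s,e)-\phi_i(s',e')|^2\le2\langle e-e',z_i\rangle^2+2|\chi_i(s)-\chi_i(s')|^2 .$$
Conditionally on the sample, (T.3) gives
$$\mathbb E_\zeta\sup_{s,e}\sum_i\zeta_i\phi_i(s,e)\le\sqrt2\Big(\mathbb E_\zeta\Big\|\sum_i\zeta_iz_i\Big\|+\mathbb E_{\zeta'}\sup_s\sum_i\zeta_i'\chi_i(s)\Big).$$
The first expectation is at most $Z=(\sum_i\|z_i\|^2)^{1/2}$.

For the second, discard the indices with $z_i=0$ and order the others so that $|a_i|/\|z_i\|$ is nonincreasing. For every $s$, the numbers $\chi_i(s)/\|z_i\|\in[0,1]$ are then nonincreasing in $i$. By Abel summation,
$$\sup_s\Big|\sum_i\zeta_i'\chi_i(s)\Big|\le\max_k\Big|\sum_{i\le k}\zeta_i'\|z_i\|\Big|.$$
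Doob's inequality bounds the expectation of the right side by $2Z$. Altogether we obtain $12\sqrt\pi\,\mathbb EZ/n$, and $12\sqrt\pi<22$. □

**Proof of Theorem 3.8.**

Take $m_P=0$. Write $r_m=r(m,P)$ and $r=r_0\le R$, and fix a trim $\tau_0$ of $P$ at $0$. Let $W$ be the supremum in Lemma 6.2 for
$$a(y)=r^2-\|y\|^2,\qquad z(y)=(y,R)\,I_{\overline B(0,7R)}(y)\in E\times\mathbb R.$$
Note that $\|z\|\le8R$. By Lemma 6.2 and (T.4), outside an event of probability at most $e^{-2t}+4e^{-4t}\le e^{-t}$, we have
$$W\le192R\sqrt{t/n},\qquad|(P_n-P)\tau_0|\le\sqrt{2t/n},\qquad|(P_n-P)[\overline B(0,R)]|\le\sqrt{2t/n}.$$
Assume these inequalities. Let $Q$ and $m$ be as in the statement, and put $p=Q\tau_0$. Then
$$|p-h|\le2\gamma\le\beta,\qquad Q[\overline B(0,R)]\ge1-2\beta\ge\max(h,p,1-h/2).$$
It follows that
$$\tfrac h2(\|m\|-R)_+^2\le D(m,Q)\le D(0,Q)\le hR^2,$$
and so $\|m\|\le3R$. We may now assume $R>0$.

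Let $q_x$ be the quantile function of $\|\cdot-x\|$ under $Q$, so that $D_p(x,Q)=\int_0^pq_x(u)^2du$. We have $|q_m-q_0|\le\|m\|$, and $q_0\le R$ on $(0,1-2\beta]$. Hence $|q_m^2-q_0^2|\le5R\|m\|$ on that interval. Since $D(m,Q)\le D(0,Q)$,
$$D_p(m,Q)-D_p(0,Q)\le5R\|m\|\,|p-h|\le10R\gamma\|m\|. \tag{6.1}$$

Let $f_x=(r_x^2-\|\cdot-x\|^2)_+$. Lemma 3.1 gives $D_p(m,Q)\ge pr_m^2-Qf_m$. Its equality case, applied to $\tau_0$, gives $D_p(0,Q)=pr^2-Qf_0$. Also, by (3.2),
$$D(m,P)-D(0,P)=h(r_m^2-r^2)-P(f_m-f_0).$$
Using (6.1) and $|r_m^2-r^2|\le5R\|m\|$, we get
$$D(m,P)-D(0,P)\le20R\gamma\|m\|+(Q-P)(f_m-f_0). \tag{6.2}$$

Both $f_m$ and $f_0$ vanish outside $\overline B(0,7R)$. Therefore $f_m-f_0=(a+\langle\theta,z\rangle)_+-a_+$, with
$$\theta=\big(2m,\ (r_m^2-r^2-\|m\|^2)/R\big).$$
From $|r_m-r|\le\|m\|$ we obtain $|r_m^2-r^2-\|m\|^2|\le2\|m\|\max(r,\|m\|)$, so $\|\theta\|\le7\|m\|$. The last term in (6.2) is thus at most
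$$7\|m\|(16R\epsilon+W)\le1344R\gamma\|m\|. \qquad\square$$

**Notation for regular distributions.** From here to the end of the proof of Theorem 3.7, $P$ is regular. By translation and scaling we assume $m_P=0$ and $r=1$. This leaves $K$ and $A$ unchanged, replaces $g$ by $rg$, and changes Prohorov distances by a bounded factor. Now $\|b\|\le1$. The letter $C$ denotes constants depending only on $P$ and $\alpha$.

For $y\in E$ and $\theta=(m,s)\in E\times\mathbb R$, put
$$v(y)=\tfrac12(1-\|y\|^2),\qquad z(y)=(y,1),\qquad H=\int z\otimes z\,d\nu,$$
$$\ell_\theta=(v+\langle\theta,z\rangle)_+=\tfrac12\big(1+2s+\|m\|^2-\|\cdot-m\|^2\big)_+,$$
$$U_\theta=\ell_\theta-\ell_0-\langle\theta,z\rangle I_B .$$
The map $\theta\mapsto\ell_\theta(y)$ is convex, and $P(zI_B)=(0,h)$. We have $U_\theta=J(v,\langle\theta,z\rangle)$, where
$$J(u,w)=\begin{cases}(-w-u)_+,&u\ge0,\\ (w+u)_+,&u<0.\end{cases}$$

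Let $S_\delta=\{y:|\|y\|-1|<2\delta\}$. By regularity there is $C_0$ with $P(S_\delta)\le C_0\delta$ for all $\delta>0$. Outside $S_\delta$ we have $|v|\ge\delta(1+\|y\|)\ge\delta\|z\|$. Consequently, for $\|\theta\|\le\delta\le1/2$,
$$0\le U_\theta\le3\|\theta\|I_{S_\delta},\qquad|\ell_\theta-\ell_0|\le3\|\theta\|. \tag{6.3}$$
Finally, define
$$\xi(Q)=(Q-P)(zI_B),\qquad\Delta_\delta(Q)=\sup_{0<\|\theta\|\le\delta}\frac{|(Q-P)U_\theta|}{\|\theta\|},\qquad N(Q)=\|\xi(Q)\|+\Delta_{1/2}(Q).$$
If $\xi(Q)=(\xi_1,\xi_2)$, then $\xi_2=Q(B)-h$ and $Q\psi=\xi_1-\xi_2b$.

**Lemma 6.3.** *$PU_\theta=\frac12\langle H\theta,\theta\rangle+o(\|\theta\|^2)$ as $\|\theta\|\to0$.*

*Proof.* Let $\theta=\delta e$, with $\|e\|=1$ and $\delta\le1/2$. On $S_\delta$ write $\|y\|=1-\delta u$, where $|u|<2$. Then $v/\delta$ has the sign of $u$, and $|v/\delta-u|\le2\delta$.

Divide $(-2,2)$ into the intervals $[2(j-1)/k,2j/k)$, $1\le j\le k$, and their reflections. We may ignore the $P$-null set $\{u=0\}$. Let $F$ be one of these intervals, with midpoint $u_F$. On $\{u\in F\}$,
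$$\big|\delta^{-1}U_\theta-J(u_F,\langle e,z\rangle)\big|\le1/k+2\delta .$$
Taking differences in Definition 3.2, we see that $\delta^{-1}P(\cdot\cap\{u\in F\})\to(2/k)\nu$ weakly. The functions $J(u_F,\langle e,z\rangle)$ are uniformly bounded and Lipschitz on $\overline B(0,2)$. By (T.1),
$$\limsup_{\delta\downarrow0}\ \sup_{\|e\|=1}\Big|\delta^{-2}PU_{\delta e}-\frac2k\sum_F\int J(u_F,\langle e,z\rangle)\,d\nu\Big|\le\frac{4g}k .$$
The Riemann sum is within $4g/k$ of
$$\int\!\!\int_{-2}^2J(u,\langle e,z\rangle)\,du\,d\nu=\frac12\int\langle e,z\rangle^2d\nu .$$
The equality holds because $|\langle e,z\rangle|\le\sqrt2$ on the unit sphere. Now let $k\to\infty$. □

**Proof of Proposition 3.3.**

Let $\|m\|<1$, and write $\lambda=1+2s+\|m\|^2$ in (3.2). Since $|r(m,P)-1|\le\|m\|$, the maximum is attained with $|s|\le\|m\|$. By Lemma 6.3,
$$\begin{aligned}D(m,P)-D(0,P)&=h\|m\|^2-2\min_{|s|\le\|m\|}PU_{(m,s)}\\&=h\|m\|^2-\min_{|s|\le\|m\|}\int(\langle m,y\rangle+s)^2d\nu(y)+o(\|m\|^2).\end{aligned}$$
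The last minimum is attained at $s=-\langle m,b\rangle$ and equals $\langle Km,m\rangle$. This proves the expansion, and $A\ge0$ follows by minimality.

The operator $K$ is nonnegative and of trace class. If $A$ is injective, $h$ is not an eigenvalue of $K$. Hence $\|K\|<h$ and $A$ is invertible.

Suppose that $\langle\Gamma e,e\rangle=0$. Then $\langle e,y\rangle$ is $P$-almost everywhere constant on $B$. Since $\nu$ is a weak limit of multiples of restrictions of $P$ to subsets of $B$, this function is also $\nu$-almost everywhere constant. So $Ke=0$ and $Ae=he$, which proves the last claim. □

The following deterministic statement is the central step. For $T\in\mathcal T(m,Q)$, let
$$\mathcal E(m,T,Q)=\|hT-Km-Q\psi\|+\Big|r(m,Q)-1+\langle b,m\rangle+\frac{Q(B)-h}g\Big| .$$

**Proposition 6.4.** *There is $\eta_0\in(0,1/2]$, and for each $\eta\in(0,\eta_0]$ there is $\delta_\eta\in(0,\eta]$, with the following property. If $0<\delta\le\delta_\eta$ and*
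$$\|m\|+|r(0,Q)-1|\le\delta/5, \tag{6.4}$$
*then every $T\in\mathcal T(m,Q)$ satisfies*
$$\mathcal E(m,T,Q)\le C\eta\big(\|m\|+\|\xi(Q)\|\big)+C\eta^{-1}\Delta_\delta(Q).$$

*Proof.* Put $C_1=8+\|H\|/2$ and $\eta_0=\min(1/2,\,g/(2C_1))$. By Lemma 6.3, choose $\delta_\eta\le\eta$ such that
$$|PU_{\theta'}-\tfrac12\langle H\theta',\theta'\rangle|\le\eta^2\|\theta'\|^2\qquad\text{for }\|\theta'\|\le\delta_\eta .$$
Let $\rho=r(m,Q)$, $s=(\rho^2-1-\|m\|^2)/2$ and $\theta=(m,s)$. By (6.4), $|\rho-1|\le\delta/5$, and hence $\|\theta\|<\delta/2$.

Let $\tau$ be a trim defining $T$. For every $\theta'$ we have $\ell_{\theta'}\ge\tau\,(v+\langle\theta',z\rangle)$, with equality when $\theta'=\theta$. Since $Q(\tau z)=(hT,h)$,
$$Q\ell_{\theta'}-Q\ell_\theta\ge\langle(hT,h),\theta'-\theta\rangle . \tag{6.5}$$
Fix $d$ with $\|\theta\|<d\le\delta/2$. For $\|\theta'\|\le2d$,
$$\big|Q\ell_{\theta'}-Q\ell_0-\langle Q(zI_B),\theta'\rangle-\tfrac12\langle H\theta',\theta'\rangle\big|\le4\eta^2d^2+2d\,\Delta_\delta(Q).$$
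Apply this at $\theta$ and at $\theta'=\theta+\eta de$, where $\|e\|=1$, and substitute in (6.5). Writing
$$G=(hT,h)-Q(zI_B)-H\theta=(hT,0)-\xi(Q)-H\theta,$$
we obtain
$$\eta d\,\langle G,e\rangle\le C_1\eta^2d^2+4d\,\Delta_\delta(Q).$$
Divide by $\eta d$, take the supremum over $e$, and let $d\downarrow\|\theta\|$. This gives
$$\|G\|\le M:=C_1\eta\|\theta\|+4\eta^{-1}\Delta_\delta(Q).$$

Write $G=(G_1,G_2)$. From the definitions of $H$, $b$ and $K$,
$$G_2=-(Q(B)-h)-g(s+\langle b,m\rangle),\qquad G_1-G_2b=hT-Km-Q\psi . \tag{6.6}$$
The first identity yields $\|\theta\|\le2\|m\|+(\|\xi(Q)\|+M)/g$. Since $C_1\eta\le g/2$, it follows that
$$M\le C\eta(\|m\|+\|\xi(Q)\|)+8\eta^{-1}\Delta_\delta(Q).$$
Finally, $|\rho-1|\le|\rho^2-1|\le3\|\theta\|$, so
$$|\rho-1-s|=\tfrac12\big|\|m\|^2-(\rho-1)^2\big|\le5\|\theta\|^2\le M .$$
Together with (6.6), this shows that $\mathcal E(m,T,Q)\le CM$. □

Since $g>0$, we have $P[\overline B(0,1-x)]<h<P[B(0,1+x)]$ for $0<x<1$. Thus $r(0,Q)\to1$ when $Q\to P$ weakly. By Lemma 6.1, for each $\delta>0$, condition (6.4) holds for all trimmed means of all $Q$ in some Prohorov neighborhood of $P$.

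If $A$ is injective, apply Proposition 6.4 with $T=m$, so that $hT-Km=Am$. Fix $\eta$ so small that the term $C\eta\|m\|$ is at most $\|m\|/(2\|A^{-1}\|)$. We obtain $c_0>0$ such that
$$d_{\rm Pro}(Q,P)\le c_0\quad\Longrightarrow\quad\|m\|+|r(m,Q)-1|\le C\,N(Q) \tag{6.7}$$
for every trimmed mean $m$ of $Q$.

**Lemma 6.5.** *Let $Q'$ be a probability and $x\ge0$, with $Q'(S_\delta)\le C_0\delta+x$ for all $\delta>0$. Then every probability $Q$ satisfies*
$$N(Q)\le N(Q')+C\big(d_{\rm Pro}(Q,Q')+x\big).$$

*Proof.* Take $\epsilon>d_{\rm Pro}(Q,Q')$ and $Y,Y'$ as in (T.2). If $\|Y-Y'\|\le\epsilon$ and $Y'\notin S_\epsilon$, the two points lie on the same side of the unit sphere. The values of $zI_B$ at them then differ by at most $\epsilon$. As $zI_B$ is bounded,
$$\|(Q-Q')(zI_B)\|\le C(\epsilon+x).$$

Now let $0<d=\|\theta\|\le1/2$ and $F=\ell_\theta-\ell_0$. This function is bounded by $3d$. It is $3$-Lipschitz, because $\frac12(\lambda-\|\cdot-m\|^2)_+$ is $\sqrt\lambda$-Lipschitz and here $\lambda\le9/4$.

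Suppose that $\|Y-Y'\|\le\epsilon$. If $Y'\notin S_{d+\epsilon}$, both points are outside $S_d$ and on the same side of the sphere. There $F=\langle\theta,z\rangle I_B$, so $|F(Y)-F(Y')|\le d\epsilon$. Otherwise the difference is at most $6\min(d,\epsilon)$. Including the event $\|Y-Y'\|>\epsilon$, we get
$$|(Q-Q')F|\le7d\epsilon+6\min(d,\epsilon)\,[C_0(d+\epsilon)+x]\le Cd(\epsilon+x).$$
Since $U_\theta=F-\langle\theta,z\rangle I_B$, the result follows on letting $\epsilon\downarrow d_{\rm Pro}(Q,Q')$. □

**Proof of Theorem 3.4.**

If $A$ is injective, combine (6.7) with Lemma 6.5 for $Q'=P$ and $x=0$.

Conversely, suppose that the Lipschitz bound holds and that $Ae=0$ with $\|e\|=1$. The function $\varphi=\langle e,\psi\rangle$ is bounded and centered, and $P\varphi^2>0$ by Proposition 3.3. For small $\epsilon>0$, let $Q_\epsilon$ have density $1+\epsilon\varphi$ with respect to $P$. By (6.3),
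$$d_{\rm Pro}(Q_\epsilon,P)+\|\xi(Q_\epsilon)\|\le C\epsilon,\qquad\Delta_\delta(Q_\epsilon)\le C\epsilon\delta,\qquad\langle e,Q_\epsilon\psi\rangle=\epsilon P\varphi^2 .$$
A trimmed mean $m$ of $Q_\epsilon$ satisfies $\|m\|\le C\epsilon$ and $\langle e,Am\rangle=0$. Given $\eta\le\eta_0$ and $\delta\le\delta_\eta$, Proposition 6.4 applies for small $\epsilon$ and gives
$$P\varphi^2\le C(\eta+\delta/\eta).$$
Letting $\delta\to0$ and then $\eta\to0$ gives a contradiction. □

We need one elementary observation. Given $x>0$, choose disjoint Borel sets $F_1,\dots,F_k$ of diameter less than $x$ whose union has $P$-measure at least $1-x/2$. Considering the sets $F_j$ which meet a given set, we see that
$$\sum_{j\le k}|Q(F_j)-P(F_j)|\le x/2\quad\Longrightarrow\quad d_{\rm Pro}(Q,P)\le x. \tag{6.8}$$
For $Q=P_n$ or $Q=P_n^*$, the sum has expectation at most $2\sqrt{k/n}$. Thus both measures converge to $P$ in probability, and their trimmed means converge to $0$ in probability. Probabilities involving $P_n^*$ refer to the joint law of the sample and the resample.

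**Proposition 6.6.** *Let $Q_n=P_n$ or $Q_n=P_n^*$, and let $\varepsilon_n\to0$ be positive numbers. Then, in outer probability,*
$$L_n:=\sup_{\|m\|\le\varepsilon_n}\ \sup_{T\in\mathcal T(m,Q_n)}\frac{\mathcal E(m,T,Q_n)}{\|m\|+n^{-1/2}}\longrightarrow0 .$$

*Proof.* For $\|\theta\|\le\delta\le1/2$, (6.3) gives
$$U_\theta=\big[(v+\langle\theta,zI_{S_\delta}\rangle)_+-v_+\big]-\langle\theta,zI_{B\cap S_\delta}\rangle .$$
Apply Lemma 6.2 to the first term and the variance bound for a Hilbert-valued mean to the second. Since $\|z\|^2\le5$ on $S_\delta$, we obtain $\mathbb E\Delta_\delta(P_n)\le23\sqrt{5P(S_\delta)/n}$. Conditionally on the sample, the same argument applies to $P_n^*-P_n$, with $P_n(S_\delta)$ in place of $P(S_\delta)$. In both cases, therefore,
$$\mathbb E\Delta_\delta(Q_n)\le C\sqrt{\delta/n},\qquad\mathbb E\|\xi(Q_n)\|\le C/\sqrt n . \tag{6.9}$$

Fix $\eta\le\eta_0$ and put $\delta=\min(\delta_\eta,\eta^4)$. With probability tending to one, (6.4) holds for all $\|m\|\le\varepsilon_n$. On that event Proposition 6.4 gives
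$$L_n\le C\eta\big(1+\sqrt n\|\xi(Q_n)\|\big)+C\eta^{-1}\sqrt n\,\Delta_\delta(Q_n).$$
By (6.9), the right side has expectation at most $C\eta$. Since $\eta$ is arbitrary, Markov's inequality finishes the proof. □

**Proof of Theorem 3.5.**

Choose $\varepsilon_n\to0$ with $\Pr[\|m_n\|>\varepsilon_n]\to0$. As $m_n\in\mathcal T(m_n,P_n)$, Proposition 6.6 gives
$$\|Am_n-P_n\psi\|+\Big|r_n-1+\langle b,m_n\rangle+\frac{P_n(B)-h}g\Big|=o_P(1)\big(\|m_n\|+n^{-1/2}\big). \tag{6.10}$$

(a) Since $A^{-1}$ is bounded and $P_n\psi=O_P(n^{-1/2})$, (6.10) implies $\|m_n\|=O_P(n^{-1/2})$. Its right side is then $o_P(n^{-1/2})$, which proves both expansions. The limit law follows from the central limit theorem for the bounded random elements $\psi(X_i)$.

(b) Take a unit vector $e$ with $Ae=0$. By (6.10),
$$|\sqrt n\,\langle e,P_n\psi\rangle|\le o_P(1)\big(\sqrt n\|m_n\|+1\big).$$
By Proposition 3.3, the left side converges in distribution to the absolute value of a nondegenerate normal variable. Hence $\Pr[\sqrt n\|m_n\|\le M]\to0$ for every $M$. □

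**Proof of Theorem 3.6.**

The argument for (a), applied to $P_n^*$, gives $m_n^*=A^{-1}P_n^*\psi+o_P(n^{-1/2})$. Therefore
$$\sqrt n(m_n^*-m_n)=A^{-1}\sqrt n\,(P_n^*-P_n)\psi+o_P(1).$$
By Markov's inequality the remainder is also conditionally negligible, in probability. For the mean of square integrable Hilbert-valued variables, the bootstrap law converges in probability to the same Gaussian limit as the normalized mean [**11**]. This proves the first claim.

If $\Gamma=0$, the restriction of $P$ to $B$ would be concentrated at one point, necessarily $0$, and $\nu$ would vanish. So the squared norm of the limit is a nontrivial weighted sum of independent $\chi_1^2$ variables. Its distribution function is continuous, and the coverage statement follows. □

**Proof of Theorem 3.7.**

Fix the sets $F_j$ in (6.8) for $x=c_0/2$. By (6.3), changing one observation changes $N(P_n)$ by at most $C/n$. Thus (6.9), (T.4) and (T.5) show that, with probability at least $1-e^{-t}$,
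$$N(P_n)+\sup_{\delta>0}|(P_n-P)(S_\delta)|+\sum_j|(P_n-P)(F_j)|\le C\sqrt{t/n}.$$
On this event, let $d_{\rm Pro}(Q,P_n)+\sqrt{t/n}\le c$. If $c$ is small enough, (6.8) gives $d_{\rm Pro}(P_n,P)\le c_0/2$, and so $d_{\rm Pro}(Q,P)\le c_0$. Lemma 6.5 with $Q'=P_n$ gives
$$N(Q)\le C\big(d_{\rm Pro}(Q,P_n)+\sqrt{t/n}\big).$$
Now apply (6.7). □

**Proof of Proposition 4.1.**

Translate so that $m_P=0$. In case (i), use polar coordinates in $V$ and then the variable $t^2=\|x\|^2+\|w\|^2$. For bounded continuous $\varphi$,
$$\int_{\overline B(0,\rho)}\varphi\,dP=\int_0^\rho\nu_t(\varphi)\,dt,\qquad\nu_t(\varphi)=t\int s^{d-2}\int_{\mathbb S^{d-1}}(\varphi p)(s\omega,w)\,d\omega\,\mu(dw),$$
where $s=(t^2-\|w\|^2)_+^{1/2}$. Since $d\ge3$, dominated convergence shows that $\nu_t(\varphi)$ is continuous in $t$.

Hence $\|X\|$ has no atoms, $r>0$, and both limits in Definition 3.2 equal $\nu_r$. This measure is nonzero because $p>0$ and $\mu\{\|w\|<r\}\ge P[B(0,r)]=h$.

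In case (ii), $m_P$ lies in the affine subspace by (3.3). The same argument applies with $\nu_t(\varphi)=t^{d-1}\int(\varphi p)(t\omega)\,d\omega$, where $p$ is the density. □

**Proof of Theorem 4.3.**

Take $m_0=0$. Let $f$ be a density as in the statement. For $x\ge0$ and $s\ge0$, put
$$p(x,s)=\int_{x-s}^{x+s}f,\qquad\phi(x,s)=\int_{x-s}^{x+s}(x-u)f(u)\,du=\int_0^su\,[f(x-u)-f(x+u)]\,du .$$
For $x>0$ the last integrand is positive when $u>0$. We first show that
$$c(f):=\inf\{\phi(x,s)/x:\ x>0,\ p(x,s)\ge h/2\}>0 .$$

Define $s_0$ by $p(0,s_0)=h/2$. Since $p(x,s)\le p(0,s)$, the constraint forces $s\ge s_0$, and so $\phi(x,s)\ge\phi(x,s_0)$. The function $\phi(x,s_0)/x$ is positive and continuous on $(0,\infty)$. As $x\downarrow0$,
$$\frac{\phi(x,s_0)}x=p(x,s_0)-\frac1x\int_{s_0-x}^{s_0+x}uf(u)\,du\longrightarrow p(0,s_0)-2s_0f(s_0)>0 .$$
This deals with bounded $x$. If $x$ is so large that $\int_{x/2}^\infty f\le h/8$, the constraint forces $s>x/2$, and
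$$\phi(x,s)\ge\frac x2\Big(\int_{x-s}^{x/2}f-\int_{3x/2}^{x+s}f\Big)\ge\frac x2\Big(\frac h2-\frac h4\Big).$$
Thus $c(f)>0$. This constant is invariant under rescaling of $f$. For non-null $Y_j$, put $\kappa_j=hc(f_j)/2$.

(a) Let $m=\sum_jx_je_j$. All spheres are $P$-null, because one coordinate has a density and is independent of the others. So $\tau=I_{\overline B(m,r(m,P))}$ is a trim at $m$.

Suppose that $Y_j$ is non-null, and condition on the other coordinates. The section of the ball is an interval centered at $x_j$, with a random half-length $s$, which we take to be zero if the section is empty. With $p$ and $\phi$ built from $f_j$, we have $\mathbb E\,p(|x_j|,s)=h$. Hence $p(|x_j|,s)\ge h/2$ with probability at least $h/2$, and
$$x_j\,\mathbb E[(x_j-Y_j)\tau(X)]=|x_j|\,\mathbb E\,\phi(|x_j|,s)\ge\kappa_jx_j^2 .$$
If $Y_j$ is null, the left side equals $hx_j^2$. Summing over $j$,
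$$\langle m,\mathbb E[(m-X)\tau(X)]\rangle\ge\sum_j\kappa_jx_j^2 . \tag{6.11}$$

By (3.1), the function $t\mapsto D(tm,P)-ht^2\|m\|^2$ is a finite-valued infimum of affine functions. So $D(tm,P)$ is locally Lipschitz in $t$. Let $\tau_t$ be the trim at $tm$. The function $t'\mapsto\mathbb E[\|X-t'm\|^2\tau_t(X)]$ majorizes $D(t'm,P)$, with equality at $t'=t$. Therefore, for almost every $t>0$, (6.11) applied to $tm$ gives
$$\frac d{dt}D(tm,P)=2\langle m,\mathbb E[(tm-X)\tau_t(X)]\rangle\ge2t\sum_j\kappa_jx_j^2 .$$
Integrating over $[0,1]$ proves (a).

(b) By (a), the trimmed mean is unique and equals $0$. If at least three coordinates are non-null, Proposition 4.1(i) gives regularity. Otherwise Proposition 4.1(ii) does. By (a) and Proposition 3.3, $\langle Am,m\rangle\ge\sum_j\kappa_jx_j^2$, so $A$ is injective. Both $P$ and $\nu$ are invariant under a change of sign of any coordinate, and hence $b=0$.

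(c) The same invariance shows that $K$ and $\Gamma$ are diagonal, with $\langle\Gamma e_j,e_j\rangle=\mathbb E[Y_j^2I_B(X)]$. For non-null $Y_j$, conditioning on the other coordinates gives
$$\int\langle y,e_j\rangle^2d\nu(y)=\frac d{d\rho}\,\mathbb E\big[Y_j^2I_{\{\|X\|\le\rho\}}\big]\Big|_{\rho=r}=2r\,\mathbb E[s_jf_j(s_j)].$$
Differentiation under the expectation is justified because $sf_j(s)$ is bounded and continuous and vanishes at $s=0$. Since $h=\mathbb E\int_{-s_j}^{s_j}f_j$, we obtain $\langle Ae_j,e_j\rangle=a_j$. □

**Proof of Theorem 5.1.**

Assume again that $m_P=0$ and $r=1$. By the strong law of large numbers, the average of those $X_i$ with $i\le N_n$ which lie in $B$ tends to $0$ almost surely. It is one of the candidates in step (1). The first part of Lemma 6.1 gives $\limsup D(m^{(0)},P_n)\le D(0,P)$, and the second gives $m^{(0)}\to0$ almost surely. From now on we use only convergence in probability.

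Choose $\varepsilon_n\to0$ with $\sqrt n\,\varepsilon_n\to\infty$ and $\Pr[\|m^{(0)}\|>\varepsilon_n/4]\to0$. Let $L_n$ be as in Proposition 6.6 for $Q_n=P_n$, and fix $q\in(\|K\|/h,1)$. Put
$$\bar m=A^{-1}P_n\psi,\qquad w_n=h^{-1}L_n\big(\|\bar m\|+n^{-1/2}\big)=o_P(n^{-1/2}).$$
With probability tending to one,
$$\max(\|m^{(0)}\|,\|\bar m\|)\le\varepsilon_n/4,\qquad\|K\|+L_n\le qh,\qquad w_n\le(1-q)\varepsilon_n/2 .$$
Work on this event. Since $h\bar m=K\bar m+P_n\psi$, the condition $\|m^{(j)}\|\le\varepsilon_n$ implies
$$\|m^{(j+1)}-\bar m\|\le q\|m^{(j)}-\bar m\|+w_n .$$
By induction, $\|m^{(j)}-\bar m\|\le\varepsilon_n/2$ for every $j$, so the recursion holds at every step. Hence
$$\|m^{(k_n)}-\bar m\|\le q^{k_n}\varepsilon_n+\frac{w_n}{1-q}=o_P(n^{-1/2}).$$
By Theorem 3.5, $\|m_n-\bar m\|=o_P(n^{-1/2})$ as well. □
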